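# Exact Growth Rates of the Feedback Gain in Optimal Investment with Herd Behaviour

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the herding model of Wang and Zhao, an agent with exponential utility pays for deviating from a leading expert, and the known solution is optimal among deterministic decisions. We determine how far feedback can improve it over long investment periods when the two risk aversion coefficients $\alpha_1,\alpha_2$ differ. We define the feedback gain as the ratio of the best deterministic loss to the best adapted loss, maximized over the herd coefficient and the initial wealth. For every decay rate, the gain over a period of length $T$ is $\mathrm e^{gT+o(T)}$ with an explicit $g>0$. For the decay rate $\rho=2$, we also find the exact exponent when the agent can review the market only $k$ times. If the reviews follow a fixed calendar, the unrecovered share of $g$ is of order $k^{-2}$ when $|\alpha_1/\alpha_2-2|\le\sqrt2$, and it decreases geometrically otherwise. If each review sets the date of the next, it always decreases geometrically. Each exponent is proved by an explicit decision and a matching lower bound on the loss.

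**Key Words:** Feedback gain, Herd behaviour, Large deviations, Optimal investment, Portfolio review

## 1 Introduction

Many investors prefer to stay close to the portfolio of an expert whose attitude to risk differs from their own. Wang and Zhao [1] modelled this herd behaviour by adding a quadratic penalty, the average deviation, to the Merton problem [2]. Their solution is a convex combination of the two agents' Merton decisions, with a deterministic weight. The same form of solution underlies later studies of consumption [3] and regulation [4].

The derivation in [1] treats the terminal wealth as Gaussian, so it optimizes over decisions fixed in advance. This restriction costs nothing in the Merton problem with exponential utility. With an additive penalty, however, the expected utility can be dominated by rare bad paths, while the penalty is paid on ordinary paths too. An agent who watches the market can leave the expert on the bad paths only. The prior works in [5, 6] obtained feedback solutions for tracking penalties under mean-variance and growth-rate criteria. We know of no published bound on the value of feedback in the model of [1].

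In this paper, we find the exact exponential order of that value as the investment period grows, assuming unequal risk aversion coefficients. We compute the exponent of the optimal loss over all adapted decisions for every decay rate, and hence the largest factor by which the solution in [1] can be improved. An exponential gain does not require tuned parameters. For $\rho=2$ and zero initial wealth, it occurs for every fixed herd coefficient whenever the follower is the more risk-averse agent.

An agent who delegates to an expert is unlikely to watch the market continuously. We therefore ask how much of the exponent $k$ reviews can recover, for the decay rate $\rho=2$ adopted in [4]. We answer this exactly for each $k$, both for a fixed calendar and for dates chosen along the way. As $k$ grows, the two answers differ sharply when $2-\sqrt2\le\alpha_1/\alpha_2\le2+\sqrt2$.

Several of our tools are borrowed. The lower bound uses the change of measure of large deviations theory [7]. Smoothing piecewise affine solutions of a Hamilton–Jacobi inequality is an idea from importance sampling [8]. Our calendar rule rests on Hoeffding's tradeoff between error exponents [9], and its analysis uses the slow passage of an iteration near a tangency [10]. The work in [11] showed the advantage of data-dependent stage sizes in hypothesis testing with a linear sampling cost. The cost of delay in our problem is exponential, as in the detection problem of [12].

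Section 2 formulates the problem. Section 3 treats unrestricted feedback, and Section 4 treats finitely many reviews. Section 5 evaluates the formulas, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Optimal Investment with Herd Behaviour

We use the model in [1]. Let $\{W(t)\}_{t\ge0}$ be a Brownian motion for a filtration $\{\mathscr F(t)\}$ satisfying the usual conditions. The interest rate is $r$, and the risky asset has excess return rate $v>0$ and volatility $\sigma>0$. The following agent A1 and the leading expert A2 have positive risk aversion coefficients $\alpha_1\ne\alpha_2$. Their rational (Merton) decisions are
$$\bar P_i(t)=\frac{v}{\alpha_i\sigma^2}\mathrm e^{r(t-T)},\quad i=1,2.$$
Given the herd coefficient $\theta>0$ and the decay rate $\rho\ge0$, A1 chooses the amount $P_1(t)$ held in the risky asset.

**Problem 1.** Maximize
$$J[P_1]=-\frac1{\alpha_1}\mathbb E\,\mathrm e^{-\alpha_1X_1(T)}-\frac\theta2\,\mathbb E\int_0^T\mathrm e^{\rho r(T-t)}[P_1(t)-\bar P_2(t)]^2\mathrm dt,$$
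subject to $\mathrm dX_1=(rX_1+vP_1)\mathrm dt+\sigma P_1\mathrm dW$ and $X_1(0)=x_1$.

Let $\mathcal U$ be the set of progressively measurable decisions with $\mathbb E\int_0^TP_1^2\,\mathrm dt<\infty$, and let $\mathcal U_0$ consist of the deterministic ones. We take the expectation of the penalty because it is random on $\mathcal U$. On $\mathcal U_0$, the functional $J$ is exactly the one maximized in [1, Theorem 1].

### 2.2 Reviews and the Feedback Gain

**Definition 1.** A decision in $\mathcal U$ uses $k$ *self-scheduled reviews* if there are stopping times $0=\tau_0\le\dots\le\tau_{k+1}=T$ such that, for each $j\le k$, both $\tau_{j+1}$ and the path of $P_1$ on $(\tau_j,\tau_{j+1}]$ are $\mathscr F(\tau_j)$-measurable. It uses $k$ *calendar reviews* if, in addition, the $\tau_j$ are deterministic. We denote these classes by $\mathcal S_k$ and $\mathcal C_k$.

Between reviews, A1 thus executes a prearranged plan of the kind considered in [1]. We have $\mathcal U_0\subset\mathcal C_k\subset\mathcal S_k\subset\mathcal U$, and $\mathcal V$ denotes any of these classes.

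**Definition 2.** The *feedback gain* of $\mathcal V$ is
$$\Gamma_T(\mathcal V)=\sup_{x_1,\theta}\frac{\inf_{\mathcal U_0}(-J)}{\inf_{\mathcal V}(-J)}.$$

The logarithm of this ratio, divided by $\alpha_1$, is the difference between the sure terminal wealths whose utilities equal the two optimal values.

To shorten the formulas, put
$$\kappa=\frac v\sigma,\quad b=\frac{\alpha_1}{\alpha_2}\kappa,\quad\Delta=|b-\kappa|,\quad\beta=\frac b\Delta=\frac{\alpha_1}{|\alpha_1-\alpha_2|},\quad\gamma=(2-\rho)r.$$
These constants stay fixed as $T\to\infty$. With $\vartheta=\theta/(\alpha_1\sigma^2)$, define
$$\psi_t=\alpha_1\sigma\mathrm e^{r(T-t)}P_1(t),\qquad M_t=\vartheta^{-1}\exp\Big\{-\alpha_1\mathrm e^{r(T-t)}X_1(t)-\tfrac12\kappa^2(T-t)\Big\}.$$
A1's rational decision is $\psi=\kappa$, and the expert's is $\psi=b$. Direct substitution gives
$$\mathrm d\log M_t=(\tfrac12\kappa^2-\kappa\psi_t)\mathrm dt-\psi_t\,\mathrm dW(t),\tag{1}$$
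$$L:=-\frac{\alpha_1}{\vartheta}J=\mathbb EM_T+\frac12\mathbb E\int_0^T\mathrm e^{-\gamma(T-t)}(\psi_t-b)^2\mathrm dt.\tag{2}$$
We call $L$ the *loss*. The parameters $x_1$ and $\theta$ enter only through $M_0=\mathrm e^{-\ell T}$, where
$$\ell=\tfrac12\kappa^2+(\alpha_1x_1\mathrm e^{rT}+\log\vartheta)/T.$$
Varying $\theta$ alone produces every real $\ell$. Writing $E_T(\ell;\mathcal V)=-T^{-1}\log\inf_{\mathcal V}L$, we obtain
$$T^{-1}\log\Gamma_T(\mathcal V)=\sup_{\ell}\,[E_T(\ell;\mathcal V)-E_T(\ell;\mathcal U_0)].\tag{3}$$

## 3 Long-Horizon Solution with Unrestricted Feedback

We write $x^\pm=\max(\pm x,0)$ and $h(w)=\frac12[\Delta^2-(b-w)^2]$. For a step function $w$ on $[0,1]$, let $w_t=w(t/T)$, and let $\mathbb P^w$ have the density process
$$\Lambda^w_t=\exp\Big\{-\int_0^tw_s\,\mathrm dW(s)-\frac12\int_0^tw_s^2\,\mathrm ds\Big\}.$$
Under $\mathbb P^w$, the process $W^w(t)=W(t)+\int_0^tw_s\mathrm ds$ is a Brownian motion.

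**Lemma 1.** *Let $\tau\le\tau'\le T$ be stopping times, and take any decision in $\mathcal U$.*

*(i) The process $N_t=\int_0^t(\psi-\kappa)\mathrm dW^\kappa$ is a $\mathbb P^\kappa$-martingale, $M_t=M_0\Lambda_t^\kappa\mathrm e^{-N_t}$, and $\mathbb E[M_T|\mathscr F(\tau)]\ge M_\tau$.*

*(ii) If $\tau'$ and the path of $\psi$ on $(\tau,\tau']$ are $\mathscr F(\tau)$-measurable, then*
$$\mathbb E[M_{\tau'}|\mathscr F(\tau)]=M_\tau\exp\Big\{\frac12\int_\tau^{\tau'}(\psi-\kappa)^2\mathrm dt\Big\}.$$

*(iii) Both $E_T(\ell;\mathcal V)$ and $\ell-E_T(\ell;\mathcal V)$ are nondecreasing in $\ell$, and the latter lies in $[0,\Delta^2/2]$.*

*Proof.* By the Cauchy–Schwarz inequality, $\mathbb E^\kappa\langle N\rangle_T^{1/2}<\infty$, so $N$ is a martingale by the Burkholder–Davis–Gundy inequality. The rest of (i) follows from (1) and Jensen's inequality. Part (ii) follows from (1), since $\log M_{\tau'}$ is conditionally Gaussian. For (iii), write $L=\mathrm e^{-\ell T}A+B$, where $A\ge1$ and $B\ge0$ depend on $\psi$ but not on $\ell$. The decision $\psi\equiv b$ has $A=\mathrm e^{\Delta^2T/2}$ and $B=0$. ∎

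By (iii), pointwise convergence of $E_T$ is uniform on $\mathbb R$ whenever the limit of $\ell-E_T$ takes both values $0$ and $\Delta^2/2$. This applies in Theorems 1 and 2.

**Theorem 1.** *Uniformly in $\ell$, $E_T(\ell;\mathcal U_0)$ converges to the continuous function $E_0(\ell)$ that equals $\ell$ for $\ell\le-\gamma^-$, equals $\ell-\Delta^2/2$ for $\ell\ge\gamma^++\Delta^2/2$, and is affine in between.*

*Proof.* On $\mathcal U_0$ we have $\mathbb EM_T=\exp\{-\ell T+\frac12\int_0^T(\psi-\kappa)^2\mathrm dt\}$. Let $S_\lambda=\{s\in[0,1]:\gamma(1-s)<\lambda\}$. Taking $\psi=b$ on $TS_\lambda$ and $\psi=\kappa$ elsewhere gives
$$\liminf E_T\ge\min\{\lambda,\ \ell-\Delta^2|S_\lambda|/2\}.$$
Conversely, suppose that $L\le\mathrm e^{-\lambda'T}$ along a sequence, with $\lambda'>\lambda$. Then $\int_{TS_\lambda}(\psi-b)^2\mathrm dt\to0$, so $\lambda'\le\ell-\Delta^2|S_\lambda|/2$. The limit is therefore $\sup\{\lambda:\lambda+\Delta^2|S_\lambda|/2\le\ell\}$, which equals $E_0(\ell)$. ∎

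The next lemma supplies all our remaining lower bounds. An agent with a small loss must copy the expert on paths that are not too unlikely, and we compute what copying costs on those paths.

**Lemma 2.** *Fix $\ell$ and $\lambda$, and suppose that some decisions in $\mathcal U$ satisfy $L\le\mathrm e^{-\lambda T}$ along a sequence $T\to\infty$. Let $0\le s_-<s_+\le1$, and let the step function $w$ equal $\kappa$ on $[0,s_-)$ and satisfy*
$$\gamma(1-s)+\frac12\int_0^sw^2<\lambda\quad\text{for all }s\in[s_-,s_+].\tag{4}$$

*(a) We have $\lambda\le\ell-\int_{s_-}^{s_+}h(w(s))\mathrm ds$.*

*(b) Suppose also that $[s_-,s_+]=[0,1]$ and that the decisions lie in $\mathcal S_k$ for a fixed $k$. Then, with $\mathbb P^w$-probability tending to one,*
$$\frac{\Delta^2\tau_{j+1}}{2T}\le\ell-\lambda+\frac12\int_0^{\tau_j/T}(b-w)^2+o(1),\quad0\le j\le k.$$

*Proof.* Let $\lambda'<\lambda$ be the maximum of the left side of (4). Put $I=[s_-T,s_+T]$ and $A_t=\{|\int_0^tw_s\,\mathrm dW^w(s)|\le T^{2/3}\}$. For $t\in I$, we have $\log\Lambda_t^w\le T^{2/3}+\lambda'T-\gamma(T-t)$ on $A_t$. By (2),
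$$\mathbb E^w\int_I\mathbf 1_{A_t}(\psi_t-b)^2\mathrm dt\le2\mathrm e^{T^{2/3}-(\lambda-\lambda')T}\to0.$$
Doob's inequality gives $\mathbb P^w(\bigcap_tA_t)\to1$. Hence
$$\int_I(\psi_t-b)^2\mathrm dt\le1\tag{5}$$
with $\mathbb P^w$-probability tending to one, abbreviated below as w.h.p.

Let $U=M/\Lambda^w$. By (1),
$$\mathrm d\log U_t=[h(w_t)+(w_t-\kappa)(\psi_t-b)]\mathrm dt-(\psi_t-w_t)\mathrm dW^w(t).$$
On the event (5), the second drift term contributes $O(\sqrt T)$ over $I$, and the stochastic integral has quadratic variation $O(T)$ there. Stopping and Doob's inequality show that w.h.p., uniformly in $t\in I$,
$$\log U_t=\log U_{s_-T}+T\int_{s_-}^{t/T}h(w)+O(T^{2/3}).\tag{6}$$
For any stopping time $\tau\le T$, the variable $\mathbb E[M_T|\mathscr F(\tau)]/\Lambda^w_\tau$ has $\mathbb P^w$-mean $\mathbb EM_T$. By Markov's inequality, w.h.p.
$$U_\tau\le\mathbb E[M_T|\mathscr F(\tau)]/\Lambda_\tau^w\le T\mathrm e^{-\lambda T}.\tag{7}$$

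To prove (a), let $N=N_{s_-T}$. Lemma 1(i) gives $U_{s_-T}=\mathrm e^{-\ell T-N}$, $\mathbb E^wN=0$, and $\mathbb E^w\mathrm e^{-N}\le\mathrm e^{(\ell-\lambda)T}$. Fix $\varepsilon>0$, and let $p=\mathbb P^w(N\le\varepsilon T)>0$. The conditional mean of $-N$ on this event is at least $\varepsilon T(1-p)/p$. Jensen's inequality yields
$$(\ell-\lambda)T\ge\log p+\varepsilon T\,\frac{1-p}p\ge(\varepsilon T-1)\frac{1-p}p.$$
Thus $p$ is bounded away from zero. For large $T$, the event $\{N\le\varepsilon T\}$ therefore meets the events (6) and (7) with $\tau=s_+T$. It follows that $-\ell-\varepsilon+\int_{s_-}^{s_+}h(w)\le-\lambda$, and we let $\varepsilon\to0$.

To prove (b), apply (7) at $\tau_j$. Lemma 1(i) and (ii) give, w.h.p.,
$$\log U_{\tau_j}+\frac12\int_{\tau_j}^{\tau_{j+1}}(\psi-\kappa)^2\mathrm dt\le-\lambda T+\log T.$$
By (5), the integral is $\Delta^2(\tau_{j+1}-\tau_j)+O(\sqrt T)$. Substituting (6), with $U_0=\mathrm e^{-\ell T}$, completes the proof. ∎

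We now describe the optimal adapted exponent. Define
$$\chi(p)=\tfrac12(pb-\kappa)^2+(1-p)(\gamma-\tfrac12\kappa^2),\qquad K(m)=\max_{0\le p\le1}\{pm-\chi(p)^+\}.$$
Expanding gives the identities
$$h(pb)=\chi(p)+(1-p)\chi'(p),\qquad\gamma-\tfrac12p^2b^2=\chi(p)-p\chi'(p).\tag{8}$$
Let $\ell_1=\min(\gamma,\kappa^2/2)$. If $\gamma\le\kappa^2/2$, set $q_*=0$. Otherwise, set
$$p_*=\min\{1,\sqrt{2\gamma}/b\},\qquad G_*=h(p_*b),\qquad q_*=\frac{\gamma-\kappa^2/2}{\gamma-\kappa^2/2+G_*}.$$
In the latter case, (8) gives $p_*G_*=\chi(p_*)$, which is positive and at least $(1-p_*)(\gamma-\kappa^2/2)$. Hence $0<q_*\le p_*$ and $q_*<1$.

**Theorem 2.** *Uniformly in $\ell$, $E_T(\ell;\mathcal U)$ converges to*
$$E_*(\ell)=\min\Big\{\ell,\ \max\big[\gamma+K(\ell-\gamma),\ q_*\ell+(1-q_*)\ell_1\big]\Big\}.\tag{9}$$

*Proof.* First, we construct decisions that approach this exponent. Take $0<q\le p\le1$ and $G\ge0$ such that
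$$\chi(p)\le pG,\qquad(1-q)(\gamma-\kappa^2/2)\le qG.\tag{10}$$
With $\zeta=x+(\gamma+G)(T-t)$, define
$$f(t,x)=\max\{x,\ -\gamma(T-t)+\min(p\zeta,q\zeta)\}.$$
By (10), every affine piece satisfies $f_t\le(1-f_x)\kappa^2/2$. On $\{\zeta\le0\}$, we have $f=-\gamma(T-t)+p\zeta$.

Let $\Phi$ be the convolution of $f$ in $x$ with a fixed smooth symmetric probability kernel, rescaled to have support $[-\sqrt T,\sqrt T]$. Distinct pieces of $f$ never meet along a line $t=\text{const}<T$, so $\Phi$ is $C^{1,2}$ for $t<T$. Moreover,
$$|\Phi-f|\le\sqrt T,\quad q\le\Phi_x\le1,\quad\Phi_{xx}=O(T^{-1/2}),\quad\Phi_t\le(1-\Phi_x)\kappa^2/2,$$
and $\Phi=f$ on $\{\zeta\le-\sqrt T\}$.

At the state $x=\log M_t$, choose $\psi=b$ when $\zeta\le-2\sqrt T$ and $\psi=\kappa/\Phi_x$ when $\zeta\ge-\sqrt T$. In between, interpolate linearly in $\zeta$ from $b$ to $\kappa/p$. This feedback is Lipschitz in $x$ and bounded uniformly in $T$, so it defines a decision in $\mathcal U$. By Itô's formula, the drift of $\mathrm e^{\Phi(t,\log M_t)}$, divided by $\mathrm e^\Phi$, is
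$$\Big[\Phi_t-\tfrac12(1-\Phi_x)\kappa^2+\tfrac12(\Phi_x\psi-\kappa)^2\Big]+\tfrac12\psi^2\Phi_{xx}.$$
The bracket is nonpositive at $\psi=\kappa/\Phi_x$. On $\{\zeta\le-\sqrt T\}$, its value at $\psi=b$ is $\chi(p)-pG\le0$. By convexity in $\psi$, it is nonpositive for our feedback everywhere. Therefore
$$\mathbb E\,\mathrm e^{\Phi(t,\log M_t)}\le\mathrm e^{f(0,-\ell T)+O(\sqrt T)},\quad0\le t\le T.$$
We always have $\Phi\ge x-\sqrt T$, and $\Phi\ge-\gamma(T-t)-3\sqrt T$ wherever $\psi\ne b$. Both terms of (2) thus obey a bound of the same form, and
$$\liminf E_T\ge\min\big\{\ell,\ \gamma+\max[p(\ell-\gamma-G),\ q(\ell-\gamma-G)]\big\}.$$

Taking $q=p$ and $G=\chi(p)^+/p$, and optimizing over $p\in(0,1]$, gives the first entry of the maximum in (9). For the second entry, take $p=1$, $G=\Delta^2/2$, and $q\downarrow0$ if $\gamma\le\kappa^2/2$. Otherwise take $(p,q,G)=(p_*,q_*,G_*)$, for which $\gamma+q_*(\ell-\gamma-G_*)=q_*\ell+(1-q_*)\ell_1$.

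Second, we show that no decision does better. Suppose that $L\le\mathrm e^{-\lambda T}$ along a sequence, with $\lambda>E_*(\ell)$. Lemma 1 gives $\lambda\le\ell$, so $\lambda$ exceeds both entries of the maximum in (9).

*Case $\lambda>\gamma$.* Let $m=\ell-\gamma>0$. The function $pm-s\chi(p)$ on $[0,1]^2$ is concave in $p$ and affine in $s$. It has a saddle point $(p,s)$ with value $K(m)$. Here $s>0$, since otherwise $K(m)=m$ and $\lambda>\ell$. The optimality of $p$ gives
$$ps\chi'(p)\le pm,\qquad(1-p)s\chi'(p)\ge(1-p)m.$$
Take $[s_-,s_+]=[0,s]$ and $w\equiv pb$. The left side of (4) is affine. It equals $\gamma$ at $0$ and, by (8), is at most $\gamma+K(m)$ at $s$. Hence (4) holds. Lemma 2(a) and (8) yield
$$\lambda\le\ell-s\chi(p)-(1-p)s\chi'(p)\le\gamma+K(m),$$
a contradiction.

*Case $\lambda\le\gamma$.* Let $\lambda_1=q_*\ell+(1-q_*)\ell_1$. The inequality $\lambda_1<\min(\ell,\gamma)$ forces $\kappa^2/2<\lambda_1<\gamma$. Take
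$$s_+=1,\qquad1-s_-=\frac{\lambda_1-\kappa^2/2}{\gamma-\kappa^2/2},\qquad w=p_*b\ \text{ on }[s_-,1].$$
The left side of (4) equals $\lambda_1$ at $s_-$ and is nonincreasing afterwards. Lemma 2(a) gives $\lambda\le\ell-(1-s_-)G_*=\lambda_1$, again a contradiction.

Finally, $E_*(\ell)$ equals $\ell$ for $\ell\le\ell_1$ and $\ell-\Delta^2/2$ for large $\ell$, so the convergence is uniform. ∎

**Theorem 3.** *For every decay rate, $\Gamma_T(\mathcal U)=\mathrm e^{gT+o(T)}$, where $g=\max(g_1,g_2)>0$ and*
$$g_1=\frac{\Delta^2\min(\gamma^+,\kappa^2/2)}{\Delta^2+2\gamma^+},\qquad g_2=\max_{0\le p\le1}\min\Big\{\frac{p\Delta^2}2-(1-p)\gamma^-,\ (1-p)\Big(\frac{pb^2}2-\gamma^+\Big)\Big\}.$$
*In particular, for $\rho=2$ we have $g=\xi_\infty\Delta^2/2$, where*
$$\xi_\infty=\begin{cases}\beta^2/4,&\beta^2\le2,\\1-\beta^{-2},&\beta^2\ge2.\end{cases}\tag{11}$$

*Proof.* By (3) and Theorems 1 and 2, the exponent is $\sup_\ell(E_*-E_0)$. Let $\ell_2=\gamma^++\Delta^2/2$. Since $\chi(p)^+\ge(1-p)(\gamma-\ell_1)$, the inner maximum in (9) is at most $\ell$ for $\ell\ge\ell_1$. Thus $E_*$ is convex on $[\ell_1,\infty)$.

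By Theorem 1 and Lemma 1(iii), $E_*-E_0$ is then nondecreasing up to $\ell_1$, convex on $[\ell_1,\ell_2]$, and nonincreasing afterwards. Its maximum is attained at $\ell_1$ or $\ell_2$, and its value at $\ell_1$ is $g_1$.

At $\ell_2$, the first entry of the maximum in (9) is the larger. To see this, test $p=1$ in $K$ if $q_*=0$. Otherwise test $p=p_*$ and use $G_*\le\Delta^2/2$. The value at $\ell_2$ is therefore $K(\gamma^-+\Delta^2/2)-\gamma^-=g_2$.

If $\gamma>0$, then $g_1>0$. If $\gamma\le0$, any $p$ slightly below $1$ shows that $g_2>0$. For $\gamma=0$, maximizing $\min\{p,\beta^2p(1-p)\}$ gives (11). ∎

The uniform convergence also covers fixed parameters. Let $\rho=2$, $x_1=0$, and $a=\alpha_1/\alpha_2$, and fix any $\theta$. Then $\ell\to\kappa^2/2$, where
$$E_0=\tfrac12\kappa^2(2a-a^2)^+,\qquad E_*=\tfrac12\kappa^2\max_{0\le p\le1}\min\{p,\ 2ap-a^2p^2\}.$$
These agree for $a<1$. For $a>1$, the ratio of the two optimal losses grows at the exponential rate
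$$\frac{\kappa^2}2\Big[\frac{2a-1}{a^2}-(2a-a^2)^+\Big]>0.$$
At $a=2$ this rate is $3\kappa^2/8$, which is the full exponent $g$.

## 4 Impact of Reviews on the Feedback Gain

Throughout this section, $\rho=2$, and $k\ge1$ is fixed while $T\to\infty$. Now $E_0$ vanishes on $[0,\Delta^2/2]$ and has slope one elsewhere. By Lemma 1(iii), $E_T(\ell;\mathcal V)-E_0(\ell)$ is largest at $\ell=\Delta^2/2$. Hence
$$T^{-1}\log\Gamma_T(\mathcal V)=E_T(\Delta^2/2;\mathcal V)+o(1).$$
We fix $\ell=\Delta^2/2$ and write exponents as $\lambda=\xi\Delta^2/2$.

Lemma 2(b) then takes the following form. If decisions in $\mathcal S_k$ achieve $L\le\mathrm e^{-\xi\Delta^2T/2}$ along a sequence, and $\int_0^1w^2<\xi\Delta^2$, then w.h.p.
$$\frac{\tau_{j+1}}T\le H\Big(\frac{\tau_j}T\Big)+o(1),\qquad H(s)=1-\xi+\frac1{\Delta^2}\int_0^s(b-w)^2.\tag{12}$$

Both constructions below copy the expert until a stopping time $\tau\le T$ and use A1's rational decision afterwards. In the terminology of [1], the investment opinion jumps at most once, from $0$ to $1$. By (1), $M_\tau=M_0\Lambda_\tau^b\mathrm e^{\Delta^2\tau/2}$, so Lemma 1(ii) gives
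$$L\le\mathrm e^{-\Delta^2T/2}\,\mathbb E^b\mathrm e^{\Delta^2\tau/2}+\tfrac12\Delta^2T\,\mathbb P(\tau<T).\tag{13}$$

### 4.1 Calendar Reviews

Define
$$F_\xi(s)=1-\xi+\big[(\beta\sqrt s-\sqrt\xi)^+\big]^2.$$
The iterate $F_\xi^{\circ(k+1)}(0)$ is continuous and strictly decreasing in $\xi\in[0,1]$. It exceeds $1$ at $\xi=0$ and vanishes at $\xi=1$.

**Theorem 4.** *For $\rho=2$, we have $T^{-1}\log\Gamma_T(\mathcal C_k)\to\xi_k^{\mathcal C}\Delta^2/2$, where $\xi_k^{\mathcal C}\in(0,1)$ is the unique solution of $F_\xi^{\circ(k+1)}(0)=1$.*

*Proof.* Let $\xi=\xi_k^{\mathcal C}$ and $s_j=F_\xi^{\circ j}(0)$, so that $0=s_0<s_1\le\dots\le s_{k+1}=1$. Review at the times $Ts_1,\dots,Ts_k$. Let $\tau$ be the first review at which
$$W(Ts_j)\le-\Delta T\sqrt{\xi s_j},$$
with $\tau=T$ if there is none. The Gaussian tail bound gives $\mathbb P(\tau<T)\le k\mathrm e^{-\xi\Delta^2T/2}$.

Under $\mathbb P^b$, the process $W$ has drift $-b$. The probability of not switching by time $Ts_j$ is therefore at most
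$$\exp\big\{-\tfrac12\Delta^2T[(\beta\sqrt{s_j}-\sqrt\xi)^+]^2\big\}=\exp\big\{-\tfrac12\Delta^2T(s_{j+1}-1+\xi)\big\}.$$
Summing over the possible values $Ts_{j+1}$ of $\tau$ gives $\mathbb E^b\mathrm e^{\Delta^2\tau/2}\le(k+1)\mathrm e^{(1-\xi)\Delta^2T/2}$. By (13), the stated exponent is attained.

Conversely, suppose that some $\xi\in(\xi_k^{\mathcal C},1]$ is achieved along a sequence. Pass to a subsequence on which each $\tau_j/T$ has a limit $s_j$. For each $j$, apply (12) with $w$ constant on $[0,s_j)$ and zero afterwards. Optimizing the constant subject to $w^2s_j<\xi\Delta^2$ gives $s_{j+1}\le F_\xi(s_j)$. Since $F_\xi$ is nondecreasing, $1=s_{k+1}\le F_\xi^{\circ(k+1)}(0)<1$, a contradiction. ∎

### 4.2 Self-Scheduled Reviews

A fixed calendar must withstand the worst path for each review separately. When the dates react to the market, one path has to defeat all the reviews together. This leads to a linear-quadratic problem and to the following rule.

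> **Algorithm 1: Self-scheduled reviews with parameter $\xi\in(0,1)$.**
>
> 1. Set $t_0=0$, $u_0=\sqrt{1-\xi}$, and $t_1=Tu_0^2$.
> 2. For $j=0,\dots,k-1$, compute at time $t_{j+1}$
> $$z_j=-\frac{W(t_{j+1})-W(t_j)}{\Delta Tu_j},\qquad u_{j+1}=|\beta u_j-z_j|,\qquad t_{j+2}=t_{j+1}+Tu_{j+1}^2.$$
> 3. Copy the expert until $\tau=\min(T,t_{k+1})$, and use the rational decision afterwards.

The resulting decision lies in $\mathcal S_k$, with reviews at $\min(t_j,T)$ for $1\le j\le k$. Steps after time $T$ do not affect it and serve only the analysis.

**Theorem 5.** *For $\rho=2$, we have $T^{-1}\log\Gamma_T(\mathcal S_k)\to\xi_k^{\mathcal S}\Delta^2/2$, where*
$$\xi_k^{\mathcal S}=\sup_{0<\omega<\min(1,\beta^{-2})}\big[1-(\beta\omega)^{2k}\big]\left[\frac1{\beta^2\omega(1-\omega)}+\frac{(\beta\omega)^{2k+2}}{1-\beta^2\omega}\right]^{-1}.\tag{14}$$

*Proof.* For $\nu>0$, let $c_0=1$ and $c_{j+1}=1+\beta^2\nu c_j/(\nu+c_j)$. The substitution $\nu=\omega/[(1-\omega)(1-\beta^2\omega)]$ maps the interval in (14) onto $(0,\infty)$. The recursion is a Möbius map with fixed points $1/(1-\beta^2\omega)$ and $-\omega/(1-\omega)$, and its multiplier at the first is $\mu=(\beta\omega)^2$. Solving it gives
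$$\frac1{c_k}=\frac{1-\beta^2\omega+\mu^{k+1}(1-\omega)/\omega}{1-\mu^{k+1}},\qquad\text{and hence}\qquad\xi_k^{\mathcal S}=\sup_{\nu>0}\frac{c_k-1}{c_k+\nu}.$$
Since $\min_z[\nu z^2+c(\beta u-z)^2]=\beta^2u^2\nu c/(\nu+c)$, backward induction shows that every sequence with $u_{j+1}=|\beta u_j-z_j|$ satisfies
$$\sum_{j=0}^ku_j^2+\nu\sum_{j=0}^{k-1}z_j^2\ge c_ku_0^2.\tag{15}$$
For $u_0>0$, equality holds when
$$u_{j+1}=\beta u_j-z_j=\frac{\beta\nu u_j}{\nu+c_{k-1-j}}.\tag{16}$$

First, fix $\nu$ and run Algorithm 1 with $\xi=(c_k-1)/(c_k+\nu)$. Then $c_ku_0^2=1+\nu\xi$. If $\tau<T$, then $\sum u_j^2<1$, so (15) forces $\sum z_j^2>\xi$. Under $\mathbb P$, the variables $\Delta\sqrt T z_j$ are independent standard normals. The chi-square tail gives
$$\mathbb P(\tau<T)\le\mathrm e^{-\xi\Delta^2T/2+O(\log T)}.$$
When $W$ has drift $-b$, the variables $\Delta\sqrt T(\beta u_j-z_j)$ are independent standard normals instead. Also, $\tau/T\le u_0^2+\sum_{j=1}^k\min(1,u_j^2)$. With $\mathcal N$ standard normal, we obtain
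$$\mathbb E^b\mathrm e^{\Delta^2\tau/2}\le\mathrm e^{(1-\xi)\Delta^2T/2}\big[\mathbb E\,\mathrm e^{\min(\mathcal N^2,\Delta^2T)/2}\big]^k\le\mathrm e^{(1-\xi)\Delta^2T/2}(1+\Delta\sqrt T)^k.$$
By (13), the exponent $\xi\Delta^2/2$ is attained. We then take the supremum over $\nu$.

Second, suppose that some $\xi>\xi_k^{\mathcal S}$ is achieved along a sequence. Since (14) gives $\xi_k^{\mathcal S}\le\xi_\infty<1$, we may assume $\xi<1$. For each $\nu$, consider (16) with $u_0=\sqrt{1-\xi}$. As $c_ku_0^2<1+\nu\xi$, at least one of the inequalities
$$\sum_{j=0}^ku_j^2<1,\qquad\sum_{j=0}^{k-1}z_j^2<\xi$$
holds. The first holds for small $\nu$, the second holds for large $\nu$, and each defines an open set of $\nu$. Because $(0,\infty)$ is connected, both hold for some $\nu$.

For that $\nu$, let $s_j=\sum_{i<j}u_i^2$. Set $w=\Delta z_j/u_j$ on $[s_j,s_{j+1})$ for $j<k$, and $w=0$ afterwards. Then $\int_0^1w^2=\Delta^2\sum z_j^2<\xi\Delta^2$, and
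$$H(s_j)=u_0^2+\sum_{i<j}(\beta u_i-z_i)^2=s_{j+1},\quad0\le j\le k.$$
Since $H$ is nondecreasing and Lipschitz, induction in (12) gives $\tau_j/T\le s_j+o(1)$ w.h.p. for all $j\le k+1$. This contradicts $\tau_{k+1}=T$ and $s_{k+1}<1$. ∎

### 4.3 Influence of the Risk Aversion Coefficients

The share of $g$ that $k$ reviews fail to recover is $1-\xi_k/\xi_\infty$. It depends on the model parameters only through $\alpha_1/\alpha_2$. Note that $\beta^2>2$ exactly when $|\alpha_1/\alpha_2-2|<\sqrt2$. Below, $\asymp$ means equality up to positive factors depending only on $\beta$.

**Theorem 6.** *For $\rho=2$, the unrecovered shares behave as follows as $k\to\infty$.*

| | $1-\xi_k^{\mathcal C}/\xi_\infty$ | $1-\xi_k^{\mathcal S}/\xi_\infty$ |
|---|---|---|
| $\beta^2<2$ | $\asymp(\beta^2/2)^k$ | $\asymp(\beta^2/4)^k$ |
| $\beta^2=2$ | $\sim\pi^2/k^2$ | $\asymp2^{-2k/3}$ |
| $\beta^2>2$ | $\sim4\pi^2/[(\beta^2-1)^2k^2]$ | $\asymp\beta^{-k}$ |

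*Proof.* We begin with calendar reviews. For $s\ge\xi_\infty/\beta^2$,
$$F_{\xi_\infty}(s)-s=\begin{cases}(1-\sqrt s)\,[1-(\beta^2-1)\sqrt s],&\beta^2<2,\\ \big[1-\sqrt{(\beta^2-1)s}\big]^2,&\beta^2\ge2,\end{cases}$$
and $F_{\xi_\infty}$ is constant for smaller $s$. Hence $F_{\xi_\infty}(s)\ge s$ on $[0,1]$. Equality holds only at $s_*=1$ in the first case and $s_*=1/(\beta^2-1)$ in the second.

The map is strictly increasing near $s_*$, so the orbit of $0$ stays below $s_*$. Thus $\xi_k^{\mathcal C}<\xi_\infty$. For $\xi<\xi_\infty$, we have $F_\xi(s)\ge s+\xi_\infty-\xi$ on $[0,1]$, so $\xi_\infty-\xi_k^{\mathcal C}\le1/(k+1)$. Write $\xi=\xi_k^{\mathcal C}$, $\varepsilon=1-\xi/\xi_\infty$, and $s_j=F_\xi^{\circ j}(0)$. Then $\varepsilon\to0$, and the $s_j$ increase strictly to $s_{k+1}=1$.

*Calendar reviews, $\beta^2\ge2$.* Here $s_1$ tends to $\beta^{-2}<s_*$ from above. On $[s_1,1]$,
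$$V(s):=F_\xi(s)-s=\varepsilon+\Big[\sqrt{(\beta^2-1)s}-\sqrt{1-\varepsilon}\Big]^2.$$
Given $\delta\in(0,1)$, choose a neighbourhood of $s_*$ on which $|V'|\le\delta$ for all small $\varepsilon$. A step $[s_j,s_{j+1}]$ inside it has length $V(s_j)$, so it contributes between $(1+\delta)^{-1}$ and $(1-\delta)^{-1}$ to $\int\mathrm ds/V$.

The other steps stay a fixed distance from $s_*$, because $F_\xi$ converges uniformly to a continuous increasing map that fixes $s_*$. There $V$ is bounded away from zero, so their number and total contribution are bounded. Letting $k\to\infty$ and then $\delta\to0$, and substituting $y=\sqrt{(\beta^2-1)s}$, we find
$$k\sim\int_{s_1}^1\frac{\mathrm ds}{V(s)}=\frac2{\beta^2-1}\int_{\sqrt{(\beta^2-1)s_1}}^{\sqrt{\beta^2-1}}\frac{y\,\mathrm dy}{\varepsilon+(y-\sqrt{1-\varepsilon})^2}.$$
For $\beta^2>2$, the right side is asymptotic to $2\pi/[(\beta^2-1)\sqrt\varepsilon]$. For $\beta^2=2$, the upper limit lies within $o(\sqrt\varepsilon)$ of the peak, and we get $\pi/\sqrt\varepsilon$. Solving for $\varepsilon$ gives both entries.

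*Calendar reviews, $\beta^2<2$.* Let $R(y)=[1-F_{\xi_\infty}(1-y)]/y$ on $(0,1]$. Then $R(y)=\beta^2/2+O(y)$, and the values of $R$ lie in a compact subset of $(0,1)$. The numbers $y_j=1-s_j$ satisfy
$$y_{j+1}=R(y_j)y_j-\varepsilon_j,\qquad\varepsilon_j=F_\xi(s_j)-F_{\xi_\infty}(s_j)\asymp\varepsilon.$$
They decay geometrically, uniformly in $k$. Hence $\Pi_j=\prod_{i=0}^jR(y_i)\asymp(\beta^2/2)^j$ for $j\le k$. Dividing the recursion by $\Pi_j$ and summing, with $y_0=1$ and $y_{k+1}=0$, gives
$$1=\sum_{j=0}^k\varepsilon_j/\Pi_j\asymp\varepsilon\,(2/\beta^2)^k.$$

*Self-scheduled reviews.* The expression in (14) is at most $\beta^2\omega(1-\omega)$ and converges to it as $k\to\infty$. This limit has supremum $\xi_\infty$, approached only at $\omega_*=\min(1/2,\beta^{-2})$. For large $k$, we may therefore restrict $\omega$ to a fixed small neighbourhood of $\omega_*$. There, the shortfall from $\xi_\infty$ is comparable to
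$$\xi_\infty-\beta^2\omega(1-\omega)+\min\Big\{1,\ \frac{(\beta\omega)^{2k}}{1-\beta^2\omega}\Big\}.$$
Let $y=|\omega-\omega_*|$. If $y>1/k$, the shortfall is at least of order $k^{-2}$. If $y\le1/k$, then $(\beta\omega)^{2k}\asymp(\beta\omega_*)^{2k}$. In the three cases of the theorem, the shortfall is then comparable to the smaller of $1$ and
$$y^2+(\beta^2/4)^k,\qquad y^2+2^{-k}/y,\qquad y+\beta^{-2k}/y,$$
respectively. Minimizing over $y$ gives the stated orders. ∎

When $|\alpha_1/\alpha_2-2|\le\sqrt2$, recovering all but a share $\varepsilon$ of the exponent thus takes on the order of $\varepsilon^{-1/2}$ calendar reviews, but only on the order of $\log(1/\varepsilon)$ self-scheduled reviews. No fixed number of reviews recovers the whole exponent.

## 5 Numerical Examples

### 5.1 Unrestricted Feedback

We evaluate Theorem 3 at the market parameters of [1], namely $r=0.04$, $v=0.03$, and $\sigma=0.17$. The table lists $10^3g$ per year for the risk aversion coefficients used there and for the reversed pair.

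| $(\alpha_1,\alpha_2)$ | $\rho=0$ | $\rho=2$ | $\rho=4$ |
|---|---|---|---|
| $(0.2,0.4)$ | 0.72 | 0.97 | 0.17 |
| $(0.4,0.2)$ | 2.5 | 11.7 | 5.7 |

In these examples, feedback matters more when the expert is the bolder agent. The rates are small, and since they are limits, they do not determine the gain at a particular horizon such as $T=50$.

### 5.2 Finitely Many Reviews

For $\rho=2$ and $(\alpha_1,\alpha_2)=(0.4,0.2)$, we have $\beta=2$ and $\xi_\infty=3/4$. Theorems 4 and 5 give the following recovered shares $\xi_k/\xi_\infty$.

| $k$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Calendar | 66.7% | 81.3% | 91.2% | 96.5% |
| Self-scheduled | 66.7% | 84.6% | 96.0% | 99.7% |

One review already recovers two thirds of the exponent, and four self-scheduled reviews do almost as well as eight calendar reviews.

## 6 Conclusion

We have determined, on the exponential scale, how far the deterministic solution of the herding model can be improved when the risk aversion coefficients differ. For every decay rate, the largest improvement factor grows exponentially with the investment period, at the rate given in Theorem 3. For $\rho=2$, we have also found the exact rate for each number of reviews. It is attained by copying the expert and switching at most once to the rational decision. The subexponential factors, and the review exponents for $\rho\ne2$, are not determined here.

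## References

[1] H. Wang and H. V. Zhao, "Optimal investment with herd behaviour using rational decision decomposition," in *43rd Chinese Control Conference*, 2024, pp. 1645–1651. arXiv:2401.07183.

[2] R. C. Merton, "Lifetime portfolio selection under uncertainty: The continuous-time case," *Review of Economics and Statistics*, vol. 51, 1969.

[3] H. Wang and H. V. Zhao, "Analyzing the crowding-out effect of investment herding on consumption: An optimal control theory approach," arXiv:2507.10052, 2025.

[4] H. Wang and H. V. Zhao, "Mechanism design for investment regulation under herding," arXiv:2604.11100, 2026.

[5] W. Lefebvre, G. Loeper, and H. Pham, "Mean-variance portfolio selection with tracking error penalization," arXiv:2009.08214, 2020.

[6] A. Al-Aradi and S. Jaimungal, "Outperformance and tracking: Dynamic asset allocation for active and passive portfolio management," arXiv:1803.05819, 2018.

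[7] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[8] P. Dupuis and H. Wang, "Subsolutions of an Isaacs equation and efficient schemes for importance sampling," *Mathematics of Operations Research*, vol. 32, 2007.

[9] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Annals of Mathematical Statistics*, vol. 36, 1965.

[10] Y. Pomeau and P. Manneville, "Intermittent transition to turbulence in dissipative dynamical systems," *Communications in Mathematical Physics*, vol. 74, 1980.

[11] J. Bartroff, "Asymptotically optimal multistage tests of simple hypotheses," *Annals of Statistics*, vol. 35, 2007. arXiv:0712.0721.

[12] H. V. Poor, "Quickest detection with exponential penalty for delay," *Annals of Statistics*, vol. 26, 1998.
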